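# Subexponential Bounds for Column Pivoting and Partial Pivoting after a Random Scaling

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Orthogonal factorization with column pivoting is studied when the $m$ columns are first scaled by independent random numbers following a power law. For every matrix and every prescribed rank $m-k$, a suitable law makes the factorization rank revealing within a factor $m^{O(1)}\exp O(\sqrt{k\ln m})$, with probability at least 0.99. Without scaling, the factor can be exponential in $m$ even for $k=1$. A single scaling serves all ranks with the factor $\exp O(\sqrt m\,\ln^{3/2}m)$, and the same bound holds for growth in Gaussian elimination with partial pivoting after a random row scaling. These statements concern exact arithmetic; the bounds for the orthogonal factorization survive rounding for singular values sufficiently far above the backward error. For large $k\leqslant m/2$, the power laws cannot guarantee less than $\exp(c\sqrt k)$, and no scaling drawn independently of the matrix can guarantee less than $\exp(k^{1/5})$.

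## 1. INTRODUCTION

Consider the projection of a point $p$ onto a linear manifold,

$$\min_{A^Tx=b}\tfrac12\|x-p\|^2, \tag{1.1}$$

where $A$ is a real $n\times m$ matrix. If the equations may be redundant, an independent subsystem has to be selected and the other equations checked against it. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1\geqslant\sigma_2\geqslant\cdots$ for the singular values of $A$, completed by zeros.

Arioli and Laratta [1, Section 6] found these tests unreliable in ill-conditioned problems. They recommended scaling the columns to unit length and pivoting as in Businger and Golub [2]. This does not remove the difficulty. The factors in the known bounds for column pivoting grow like $2^r$ at rank $r$ [4], and Kahan's matrix [3], which has unit columns, has a last pivot exponentially larger than $\sigma_m$.

Here we ask what scaling and pivoting can guarantee when the scaling is random. The scale factors are drawn once, without looking at $A$, and the pivoting algorithm is left as it is. In exact arithmetic, and for any fixed probability of failure, we prove the following.

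1. For every $A$, the factorization at a prescribed rank $r=m-k$ is rank revealing within a factor $m^{O(1)}\exp O(\sqrt{k\ln m})$, if the law of the scaling is suited to $k$. The factor is polynomial when $k=O(\ln m)$. In particular it is polynomial for the test of full rank.
2. With one law, all ranks are revealed together within $\exp O(\sqrt m\,\ln^{3/2}m)$.
3. For every nonsingular matrix of order $m$, partial pivoting after a random row scaling has growth $\exp O(\sqrt m\,\ln^{3/2}m)$, in place of the worst case $2^{m-1}$.

We also show that, for large $k\leqslant m/2$, our laws fail by a factor $\exp(c\sqrt k)$ on some matrix with probability at least 0.9. Any scaling independent of $A$ fails by $\exp(k^{1/5})$ on some matrix with probability at least $1/3$.

Other methods have been used to reveal the rank. The algorithms of [4, 5, 6] make further interchanges, and that of Gu and Eisenstat [4] attains polynomial factors at every rank. Our bounds do not improve on it; they concern the ordinary algorithm, which never revises a pivot. Random orthogonal mixing [7, 8] reveals the rank but selects no columns. In [9, 10] the greedy rule is applied to a random sketch to save communication, and in [11] a new random pivot is drawn at every step.

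For partial pivoting, polynomial growth is known when the matrix itself is Gaussian [13]. As we recall it, the preprint [14] shows that drawing a new random pivot at every step leaves partial pivoting unstable; we make no use of this. We know of no earlier subexponential bound, valid for all matrices, for either pivoting rule after a diagonal scaling.

Several ingredients have antecedents. The inequality that keeps a column from being chosen is related to Tropp's exact recovery condition [15]. Varying one random weight with the others fixed is the device of the isolation lemma [16], and memoryless weights are used in [17]. The lower bound for arbitrary scalings uses the amplifying networks of Moore and Shannon [18] and Valiant [19].

Section 2 describes the algorithm, and Section 3 contains the probabilistic argument. The upper bounds, with the effect of rounding on the orthogonal factorization, are derived in Section 4, and the lower bounds in Section 5. Section 6 returns to the tests for (1.1).

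## 2. THE ALGORITHM

Fix $0<\alpha\leqslant\frac12$. Let $w_1,\dots,w_m$ be independent weights with

$$\Pr(w_l>y)=y^{-\alpha},\qquad y\geqslant1. \tag{2.1}$$

Such a weight is the power $-1/\alpha$ of a uniform random number in $(0,1)$.

Let $J_0=\{1,\dots,m\}$. At step $t$, each index $l\in J_{t-1}$ has a *score* $g_l$, the norm of the part of its column that has not yet been triangularized. The pivot $i_t$ is chosen by

$$\tau_t=\frac{g_{i_t}}{w_{i_t}}=\max_{l\in J_{t-1}}\frac{g_l}{w_l},\qquad J_t=J_{t-1}\setminus\{i_t\}. \tag{2.2}$$

In exact arithmetic these are the pivots of [2] for the matrix $A\operatorname{diag}(1/w_l)$. All our estimates refer to the triangular factor of the unscaled matrix, with its columns in this order.

To include rounding errors we assume the following.

**(H1)** The scores at step $t$ depend only on $A$ and $i_1,\dots,i_{t-1}$.

**(H2)** There is a number $\eta$ such that, for every pivot order $\Pi$, the computed upper trapezoidal matrix $R$ satisfies

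$$(A+E)\Pi=QR,\qquad Q^TQ=I,\qquad\|E\|\leqslant\eta .$$

**(H3)** If $\nu_l$ is the norm, from row $t$ downward, of the column of $R$ that belongs to $l\in J_{t-1}$, then the score at step $t$ satisfies

$$\nu_l/\sqrt2\leqslant g_l\leqslant\sqrt2\,\nu_l .$$

In exact arithmetic these hold with $\eta=0$. They also hold for the Householder method with relative precision eps, with $\eta=O(mn\,\mathrm{eps}\,\|A\|_F)$, if the norms are recomputed at each step, $mn\,\mathrm{eps}$ is small, and there is no underflow or overflow. This follows by applying the columnwise backward error bound [12, Theorem 19.4] to $A$ and to each active submatrix. The weights enter only the comparison (2.2), which we take to be exact.

For $1\leqslant r\leqslant\min(n,m-1)$ we put $k=m-r$ and

$$R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad R_{11}\ \text{of order } r .$$

## 3. BASIC RESULTS FOR THE ANALYSIS

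In this section the scores are arbitrary nonnegative numbers that depend only on the previous pivots. Fix $1\leqslant r<m$ and $T\geqslant0$. We stop the process (2.2) at $t^*$, the largest $t\leqslant r$ such that $\tau_1,\dots,\tau_t$ all exceed $T$.

Let $V$ be a subspace of $\mathbb R^m$ and $h$ a seminorm on $V$, both independent of the weights. Define

$$N_J(v)=h(v)+\sum_{l\in J}w_l|v_l| .$$

We assume that, whatever the weights,

$$w_{i_t}|v_{i_t}|\leqslant2N_{J_t}(v)\qquad\text{for all } v\in V,\ t\leqslant t^*. \tag{3.1}$$

For $i\in J$, let $\gamma(i,J)$ be the least $\gamma\in[0,\infty]$ such that $w_i|v_i|\leqslant\gamma N_{J\setminus\{i\}}(v)$ on $V$. Put $\gamma_t=\gamma(i_t,J_{t-1})$. Then

$$\gamma_t\leqslant2,\qquad N_{J_{t-1}}\leqslant(1+\gamma_t)N_{J_t}\quad\text{on } V. \tag{3.2}$$

Using (3.2) $r$ times gives the usual exponential bound. We shall show that the sum of the $\gamma_t$ is much smaller than $r$.

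Call $i\in J_{t^*}$ *protected* if $\gamma(i,J_{t^*})>2$, and let $Z$ be the number of protected indices.

LEMMA 3.1. *We have $Z\leqslant m-t^*$ and $Z\leqslant2\dim V$.*

*Proof.* The first bound is evident. For the second, give the space of vectors $f=(w_lv_l)_{l\in J_{t^*}}$, $v\in V$, the 1-norm. By Auerbach's lemma it has a basis $f_1,\dots,f_e$ of unit vectors, $e\leqslant\dim V$, in which every coefficient of $f$ is at most $\|f\|_1$ in modulus. (Choose unit vectors with maximal determinant.) Hence

$$|f(i)|\leqslant\|f\|_1\sum_a|f_a(i)| .$$

If $i$ is protected, some $f$ has $|f(i)|>\frac23\|f\|_1$, so that $\sum_a|f_a(i)|>\frac23$. Summing over the protected indices gives $\frac23Z\leqslant e$. ∎

Let $\mathcal F_s$ be generated by the pairs $(i_t,w_{i_t})$, $t\leqslant s$. The next lemma is the main step. It says that a pivot with large $\gamma_t$ would have been protected if its weight had been somewhat larger, and that for small $\alpha$ the larger weights are far more probable.

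LEMMA 3.2. *On the event $s\leqslant t^*$,*

$$\mathrm E\Big[\sum_{s<t\leqslant t^*}\gamma_t\ \Big|\ \mathcal F_s\Big]\leqslant4\alpha\,\mathrm E[Z\mid\mathcal F_s]. \tag{3.3}$$

*Proof.* Ties between positive quotients have probability zero and are ignored. Given $\mathcal F_s$, all that is known about $w_l$, $l\in J_s$, is that $w_l>g_l/\tau_t$ held at each step $t\leqslant s$. These weights are therefore conditionally independent, and for certain numbers $y_l\geqslant1$,

$$\Pr(w_l>y\mid\mathcal F_s)=(y_l/y)^\alpha,\qquad y\geqslant y_l .$$

Fix $i\in J_s$, and condition also on all the weights except $w=w_i$. Let $\gamma^{(i)}$ equal $\gamma_t$ if $i=i_t$ for some $s<t\leqslant t^*$, and zero otherwise.

Consider the auxiliary process that continues from step $s$ with $i$ barred from being a pivot. Denote its quantities by $J'_t$ and $\tau'_t$, and its stopping time by $t'$. It does not depend on $w$.

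The true process agrees with the auxiliary one until $i$ is chosen. This happens at the first $t$, with $s<t\leqslant\min(t'+1,r)$, at which the score of $i$ in the auxiliary process satisfies

$$g_i>w\max(\tau'_t,T).$$

If there is no such $t$, the two processes agree to the end. Thus the values of $w$ for which $i$ is chosen form an interval $I$ with left endpoint $y_i$, and the step $t(w)$ at which it is chosen is nondecreasing on $I$. If $I$ is empty, then $\gamma^{(i)}=0$.

Otherwise write

$$\gamma(i,J'_{t-1})=w\,c_t,\qquad s<t\leqslant t'+1 .$$

The numbers $c_t$ do not depend on $w$. They are nondecreasing in $t$, because the sets $J'_t$ decrease. Let $c$ be the value of $c_t$ at the largest step $t(w)$, $w\in I$.

The weights $w$ for which this largest step occurs form the right end of $I$, and for them (3.2) gives $wc\leqslant2$. Hence $wc\leqslant2$ throughout $I$. We conclude that:

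- if $wc\leqslant2$, then $\gamma^{(i)}\leqslant wc$;
- if $wc>2$, then $i$ is never chosen, and it is protected, since $\gamma(i,J_{t^*})=wc_{t'+1}\geqslant wc>2$.

If $c=0$, again $\gamma^{(i)}=0$. If $c>0$, put $\theta=2/c\geqslant y_i$. Under the present conditioning,

$$\mathrm E\,\gamma^{(i)}\leqslant\int_{y_i}^{\theta}\frac{2w}{\theta}\,\alpha y_i^\alpha w^{-\alpha-1}\,dw\leqslant\frac{2\alpha}{1-\alpha}\Big(\frac{y_i}{\theta}\Big)^\alpha\leqslant4\alpha\Pr(i\text{ is protected}).$$

Averaging over the other weights and summing over $i$ proves (3.3). ∎

For $0<\delta<1$ define

$$q=\lceil\log_2(4/\delta)\rceil,\qquad X=(8m^2/\delta)^{1/\alpha},\qquad G=\big(3X^2e^{16\alpha k}\big)^q. \tag{3.4}$$

THEOREM 3.1. *Assume (3.1), and assume that $Z\leqslant2k$ whenever $\max_lw_l\leqslant X$. Then, with probability at least $1-\delta/2$, we have $\max_lw_l\leqslant X$ and*

$$\|v\|_1\leqslant G\Big(h(v)+\sum_{l\in J_{t^*}}|v_l|\Big)\qquad\text{for all } v\in V. \tag{3.5}$$

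*Proof.* Let $\Omega$ be the event $\max_lw_l>X$, so that $\Pr(\Omega)\leqslant mX^{-\alpha}=\delta/(8m)$. Put

$$U_t(v)=h(v)+\sum_{l\in J_t}|v_l| .$$

This seminorm is determined by the pivots. Outside $\Omega$ we have $U_t\leqslant N_{J_t}\leqslant XU_t$. Hence, by (3.1) and (3.2), for $s<t\leqslant t^*$,

$$U_{t-1}\leqslant3XU_t,\qquad U_s\leqslant X\exp\Big(\sum_{s<j\leqslant t^*}\gamma_j\Big)U_t. \tag{3.6}$$

Set $s_0=0$. Given $s_{j-1}$, let $s_j$ be the first $t$, with $s_{j-1}<t\leqslant t^*$, for which the inequality

$$U_{s_{j-1}}\leqslant Xe^{16\alpha k}U_t$$

fails somewhere on $V$. These are stopping times. Let $P_j$ be the probability that $s_j$ exists.

By (3.6), if $s_j$ exists and $\Omega$ does not occur, the sum of the $\gamma_t$ after $s_{j-1}$ exceeds $16\alpha k$. We always have $Z\leqslant2k+m1_\Omega$. By Lemma 3.2 and Markov's inequality, the conditional probability that this sum exceeds $16\alpha k$ is at most

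$$\tfrac12+\tfrac m4\Pr(\Omega\mid\mathcal F_{s_{j-1}}).$$

Therefore $P_j\leqslant\frac12P_{j-1}+(1+m/4)\Pr(\Omega)$, and since $m\geqslant2$,

$$P_q+\Pr(\Omega)\leqslant2^{-q}+(3+m/2)\Pr(\Omega)\leqslant\delta/2 .$$

Suppose that $\Omega$ does not occur and $s_q$ does not exist. The times $s_j$ divide the process into at most $q$ intervals. By their definition and the first part of (3.6), $U$ decreases over each interval by a factor of at most $3X^2e^{16\alpha k}$. Thus $U_0\leqslant GU_{t^*}$, which implies (3.5). ∎

## 4. BOUNDS FOR THE FACTORIZATIONS

With the quantities (3.4), put $F=40mX^2G^2$. Then

$$\ln F=O\Big(\ln\frac2\delta\,\Big[\alpha k+\frac1\alpha\ln\frac m\delta\Big]\Big), \tag{4.1}$$

with an absolute constant.

### (a) Orthogonal Factorization

THEOREM 4.1. *Let $A$ be any $n\times m$ matrix, let $1\leqslant r\leqslant\min(n,m-1)$, and assume (2.1) and (H1)–(H3). With probability at least $1-\delta$,*

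$$\|R_{22}\|\leqslant F(\sigma_{r+1}+\eta), \tag{4.2}$$

*and, if $\sigma_r>F\eta$, also*

$$\sigma_{\min}(R_{11})\geqslant\sigma_r/F,\qquad\|R_{11}^{-1}R_{12}\|\leqslant F. \tag{4.3}$$

*Proof.* For $T>0$ take

$$h(v)=\frac{\|Av\|+\eta\|v\|}{T}.$$

We first verify (3.1) for every $v\in\mathbb R^m$. Row $t$ of $R\Pi^Tv$ has modulus at most $\|(A+E)v\|$. In this row the coefficient of $v_{i_t}$ has modulus $\nu_{i_t}$, that of $v_l$ has modulus at most $\nu_l$ for $l\in J_t$, and the other coefficients vanish. By (H3),

$$\frac{g_{i_t}}{\sqrt2}|v_{i_t}|\leqslant\sqrt2\sum_{l\in J_t}g_l|v_l|+\|Av\|+\eta\|v\| .$$

Since $g_{i_t}=\tau_tw_{i_t}$, $g_l\leqslant\tau_tw_l$, and $\tau_t>T$, (3.1) follows. We now apply Theorem 3.1 twice. We write $J=J_r$, and $v_J$ for the restriction of $v$ to $J$.

*First application.* Put $\omega=\sigma_{r+1}+\eta$. We claim that, with probability at least $1-\delta/2$,

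$$\text{every column of } R_{22}\text{ has norm at most } 3GX\omega. \tag{4.4}$$

If $\omega=0$, then $E=0$ and $A$ has rank at most $r$. A nonzero residual column is always preferred to a zero one, so $R_{22}=0$.

If $\omega>0$, let $V$ be spanned by the last $k$ right singular vectors of $A$, and let $T=2G\omega$. Lemma 3.1 gives $Z\leqslant2k$, so Theorem 3.1 applies. Suppose its conclusion holds.

If $t^*<r$, all the scores at step $t^*+1$ are at most $TX$, and (4.4) follows from (H3). If $t^*=r$, we use $h(v)\leqslant\|v\|/(2G)$ on $V$ to obtain from (3.5)

$$\|v\|\leqslant2G\|v_J\|_1,\qquad v\in V.$$

The map $v\mapsto v_J$ is then a bijection from $V$ onto $\mathbb R^k$. For $l\in J$, choose $v\in V$ with $v_J=e_l$. The corresponding column of $R_{22}$ consists of the last rows of $R\Pi^Tv$, so its norm is at most $\|(A+E)v\|\leqslant2G\omega$. This proves (4.4), and hence (4.2).

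*Second application.* Assume $\sigma_r>F\eta$. Take

$$V=\mathbb R^m,\qquad T=\frac{\sigma_r}{3\sqrt m\,X}.$$

At a step $t\leqslant r$, the trailing block of $R$ has norm at least $\sigma_t(A+E)\geqslant\sigma_r/2$. Some score therefore exceeds $\sigma_r/(3\sqrt m)$. If $\max_lw_l\leqslant X$, it follows that $t^*=r$ and $Z\leqslant k$. Theorem 3.1 applies again.

We have $h(v)\leqslant(\|(A+E)v\|+2\eta\|v\|)/T$ and $2G\eta/T\leqslant\frac12$. So (3.5) gives, with probability at least $1-\delta/2$,

$$\|v\|\leqslant2G\Big(\|v_J\|_1+\frac{\|(A+E)v\|}{T}\Big),\qquad v\in\mathbb R^m. \tag{4.5}$$

Taking $v_J=0$ we obtain $\sigma_{\min}(R_{11})\geqslant T/(2G)\geqslant\sigma_r/F$.

Finally, take $v_J=e_l$, and let the other components of $v$ be those of $-R_{11}^{-1}R_{12}e_l$. Then $\|(A+E)v\|=\|R_{22}e_l\|$. From (4.4), (4.5), and $\omega\leqslant2\sigma_r$,

$$\|v\|\leqslant2G\big(1+18\sqrt m\,GX^2\big)\leqslant38\sqrt m\,G^2X^2 .$$

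This bounds every column of $R_{11}^{-1}R_{12}$ and proves (4.3). ∎

COROLLARY 4.1. *Under the hypotheses of Theorem 4.1 there is a constant $C$, depending only on $\delta$, with the following properties.*

(i) *If $\alpha=\min(\frac12,\sqrt{(\ln m)/k})$, the theorem holds with*

$$F=m^C\exp\big(C\sqrt{k\ln m}\big).$$

(ii) *If $\alpha=\min(\frac12,\sqrt{(\ln m)/m})$, then with probability at least $1-\delta$ its conclusions hold for all $r$ together, with*

$$F=\exp\big(C\sqrt m\,\ln^{3/2}m\big).$$

*Proof.* Part (i) follows from (4.1). For (ii), use the theorem with $\delta/m$ in place of $\delta$ for each $r$, and note that $k\leqslant m$. ∎

When $\eta=0$ and $\sigma_r>0$, (4.2) and (4.3) also give $\|R_{11}^{-1}\|\,\|R_{22}\|\leqslant F^2$. The factorization is then *strong* rank revealing in the sense of [4], with parameter $\sqrt2F^2$.

### (b) Gaussian Elimination

Let $M$ be a nonsingular matrix of order $m\geqslant2$. Attach the weights to its rows. At step $t$, let the score of a row be the modulus of its entry in column $t$ of the current Schur complement. Then (2.2) is partial pivoting on $\operatorname{diag}(1/w_l)M$.

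THEOREM 4.2. *Let the weights follow (2.1) with $\alpha=\min(\frac12,\sqrt{(\ln m)/m})$, and let the arithmetic be exact. With probability at least $1-\delta$, the multipliers and the growth factor in the elimination of $M$ with these pivots are at most*

$$\exp\big(C\sqrt m\,\ln^{3/2}m\big),$$

*where $C$ depends only on $\delta$.*

*Proof.* Fix $r<m$. Let $V$ be the orthogonal complement of the first $r$ columns of $M$, and take $h=0$, $T=0$. Since $M$ is nonsingular, $t^*=r$ and $Z\leqslant k$.

For $t\leqslant r$, the pivot column at step $t$, extended by zeros in the earlier pivot rows, is a combination of the first $t$ columns of $M$. It is therefore orthogonal to $V$. This gives

$$g_{i_t}|v_{i_t}|\leqslant\sum_{l\in J_t}g_l|v_l|,\qquad v\in V,$$

and (3.1) follows from (2.2).

After $r$ steps, row $l$ of the Schur complement is the trailing part of $v^TM$, where $v\in V$, $v_l=1$, and $v$ vanishes on the rest of $J_r$. By (3.5) its entries are at most $G\max_{i,j}|M_{ij}|$. The multipliers are at most $\max_lw_l\leqslant X$. Apply Theorem 3.1 for each $r$, with $\delta/m$ in place of $\delta$. ∎

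## 5. LOWER BOUNDS

In this section the arithmetic is exact. The columns have positive scale factors $d_1,\dots,d_m$, the pivot maximizes $d_lg_l$, and ties may be broken in any way. The algorithm of Section 2 has $d_l=1/w_l$. Put

$$\varphi=\frac{\sigma_r(A)}{\sigma_{\min}(R_{11})},\qquad\mu=\min(r,k).$$

THEOREM 5.1. *There are absolute constants $c>0$ and $\mu_0$ such that the following statements hold whenever $\mu\geqslant\mu_0$.*

(a) *For every $0<\alpha\leqslant\frac12$ there is an $r\times m$ matrix of rank $r$ for which the weights (2.1) give $\varphi\geqslant\exp(c\sqrt\mu)$ with probability at least 0.9.*

(b) *For every probability distribution of $(d_1,\dots,d_m)$ there is an $r\times m$ matrix of rank $r$ for which $\varphi\geqslant\exp(\mu^{1/5})$ with probability at least $1/3$.*

We need two lemmas. Let $B$ be an $r\times m$ matrix of rank $r$. By *elimination on $B$* we mean the following process. At step $t$, choose a column maximizing $d_l|b_{tl}|$, where $b_{tl}$ is the current entry. Then subtract multiples of it from the remaining columns so as to annihilate their entries in row $t$. Let $S$ be the set of chosen columns, and put

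$$\psi=\frac{\|B_S^{-1}e_r\|}{\|B^+e_r\|}.$$

LEMMA 5.1. *Fix $d$, and let $A=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^r)B$. For all sufficiently small $\epsilon>0$, the pivots chosen for $A$ are a possible outcome of elimination on $B$, and $\varphi\geqslant\psi/2$.*

*Proof.* Suppose the first $t-1$ pivots are a possible outcome. As $\epsilon\to0$, the span of these columns of $A$ tends to that of $e_1,\dots,e_{t-1}$. After the same column operations as in $B$, column $l$ of $A$ is $\epsilon^t(b_{tl}e_t+O(\epsilon))$. Its score is therefore $\epsilon^t(|b_{tl}|+O(\epsilon))$, and the first assertion follows by induction. The second follows from

$$\epsilon^r\|A^+\|\to\|B^+e_r\|,\qquad\epsilon^r\|A_S^{-1}\|\to\|B_S^{-1}e_r\| .\qquad ∎$$

For random $d$, we can choose $\epsilon$ so that the lemma applies with probability at least 0.99. It is thus enough to make $\psi$ large.

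We build $B$ from *networks*, that is, connected graphs with two distinguished terminals. Take disjoint networks numbered $s=1,2,\dots$, and vectors $z_s$ that span $\mathbb R^L$. The matrix has one row for each nonterminal vertex, followed by $L$ final rows.

Assign to each nonterminal vertex the unit vector of its row. Assign to the terminals of network $s$ the vectors $0$ and $z_s$, placed in the final rows. Each edge gives a column, the difference of the vectors at its ends.

If there are at most $\mu$ edges in all, the matrix can be completed to size $r\times m$ and rank $r$. We add unit columns in new rows, placed first, and zero columns. These do not affect the argument.

Each edge carries the scale factor of its column. Let $\beta_s$ be the maximum, over the paths joining the terminals of network $s$, of the smallest scale factor on the path.

LEMMA 5.2. *After the rows of the nonterminal vertices have been eliminated, each remaining column of network $s$ is $0$ or $\pm z_s$. The largest scale factor among the nonzero ones is $\beta_s$.*

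*Proof.* The nonzero entries in the row of a vertex $u$ are $\pm1$, and they belong to the edges joining $u$ to other vertices. Elimination chooses such an edge $uv$ with the largest scale factor. The column operations replace the vector of $u$ by that of $v$, and so they contract this edge.

Contraction cannot decrease $\beta_s$. Conversely, suppose a path in the contracted network needs the edge $uv$ to become a path in the original one. It then uses another edge at $u$, whose scale factor is no larger than that of $uv$. So $\beta_s$ is unchanged.

At the end only the terminals remain, and every edge is a loop or joins them. ∎

Two choices of the $z_s$ will be used. In both, we bound $\|B^+e_r\|$ by noting that the signed sum of the columns along a path between the terminals of network $s$ is $z_s$.

*The chain.* Take $L\geqslant2$ and $L+1$ networks, with

$$z_s=e_s-\tfrac12(e_1+\dots+e_{s-1})\quad(s\leqslant L),\qquad z_{L+1}=\tfrac12e_L .$$

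Suppose that $\max_s\beta_s<2\min_s\beta_s$. By Lemma 5.2, the pivot in the $s$th final row comes from network $s$. Eliminating it does not change the later rows.

The first component of $[z_1,\dots,z_L]^{-1}e_L$ is $\frac12(\frac32)^{L-2}$, and up to sign it is a component of $B_S^{-1}e_r$. A path in network $L+1$ gives $\|B^+e_r\|\leqslant2\sqrt\mu$. Hence

$$\psi\geqslant\frac{(3/2)^{L-2}}{4\sqrt\mu}. \tag{5.1}$$

*The pair.* Take $L=1$ and $n_0=\lfloor\mu/2\rfloor$. The first network is a path of $n_0$ edges, with $z_1=1$. The second consists of $n_0$ parallel edges, with $z_2=\theta>0$. If $\theta\beta_2>\beta_1$, the last pivot comes from the second network, and

$$\psi\geqslant\frac1{\theta\sqrt\mu}. \tag{5.2}$$

Below, $o(1)$ refers to $\mu\to\infty$ and is uniform in all other quantities.

### (a) Power Laws

*Proof of Theorem 5.1(a).* Suppose first that $\alpha\geqslant(\ln\mu)/\sqrt\mu$. Use the chain, with each network consisting of

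$$n_1=\lceil2\alpha^{-1}\log_2\mu\rceil$$

parallel edges, and with $L+1=\lfloor\mu/n_1\rfloor$. For large $\mu$ we have $L\geqslant\sqrt\mu/5$. Every $\beta_s$ is at most 1, and

$$\Pr(\beta_s\leqslant\tfrac12)=2^{-\alpha n_1}\leqslant\mu^{-2}.$$

So (5.1) holds with probability $1-o(1)$.

If $\alpha<(\ln\mu)/\sqrt\mu$, use the pair with $\theta=(3/\sqrt{n_0})^{1/\alpha}$. With probability at least $1-e^{-\sqrt{n_0}}-2^{-n_0}$,

$$\beta_1\leqslant n_0^{-1/(2\alpha)},\qquad\beta_2\geqslant2^{-1/\alpha}.$$

Then (5.2) holds, and $\ln(1/\theta)\geqslant\sqrt\mu/3$ for large $\mu$. In both cases Lemma 5.1 completes the proof. ∎

### (b) Arbitrary Distributions

*Proof of Theorem 5.1(b).* We construct a random matrix $B$ such that, for every fixed $d$,

$$\Pr\big(\psi\geqslant2\exp(\mu^{1/5})\big)\geqslant\tfrac12-o(1).$$

Averaging over $d$ then gives one matrix $B$ with the same property for the given distribution, and Lemma 5.1 applies.

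Put $L=\lfloor\mu^{0.21}\rfloor$ and $\zeta=1/(L\ln L)$. With probability $\frac12$, let $B$ be the pair with $\theta=e^{-L}$. Otherwise let it be a chain of length $L$, whose networks are described below. In both cases permute all $m$ columns uniformly at random.

For fixed $d$, the permutation can be realized as follows. Give the columns independent uniform labels in $[0,1]$, and give the $i$th largest scale factor to the column with the $i$th smallest label. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-2m\zeta^2}=1-o(1)$, the $i$th smallest label is within $\zeta$ of $i/m$ for every $i$.

Let $D(y)$ be the $\lceil ym\rceil$th largest scale factor, and put

$$\Lambda=\ln\frac{D(0.4)}{D(0.6)}.$$

*Case $\Lambda>L$.* In the pair, $\beta_1\leqslant D(0.6)$ and $\beta_2\geqslant D(0.4)$ with probability $1-o(1)$. Then (5.2) holds, and its right-hand side exceeds $2\exp(\mu^{1/5})$ for large $\mu$.

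*Case $\Lambda\leqslant L$.* We use the chain. Start from a single edge, and $j$ times replace every edge by two parallel paths of length two. If the edges of the resulting network are open independently with probability $y$, its terminals are connected with probability $f^j(y)$, the $j$th iterate of

$$f(y)=1-(1-y^2)^2 .$$

The increasing function $f$ has the fixed points $0$, $y^*=(\sqrt5-1)/2$, and $1$ in $[0,1]$. It moves every other point away from $y^*$, and $f'(y^*)=4y^{*2}>\frac32$. Moreover $f(y)\leqslant2y^2$ and $1-f(y)\leqslant4(1-y)^2$. Therefore

$$j=\log_{3/2}(1/\zeta)+\log_2\ln L+O(1)$$

iterations suffice to give

$$f^j(y^*-\zeta/2)\leqslant L^{-2},\qquad f^j(y^*+\zeta/2)\geqslant1-L^{-2}. \tag{5.3}$$

Choose $y_0$ uniformly in $[0.45,0.55]$, and define $\rho\in(0,1)$ by $y_0+\rho y_0(1-y_0)=y^*$. Take $L+1$ copies of the network, and double each edge independently with probability $\rho$. Since $\log_{3/2}4<3.42$, the total number of edges is $O(L^{4.42}\ln^6L)$, which is at most $\mu$ for large $\mu$.

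Call an edge open if its label is at most $y$. Given $y_0$, the terminals of each network are then connected with probability $f^j(y+\rho y(1-y))$. The argument of $f^j$ has derivative greater than $\frac12$ near $y_0$. By (5.3), with probability $1-o(1)$, all $L+1$ networks become connected at labels within $\zeta$ of $y_0$. Consequently, with probability $1-o(1)$,

$$D(y_0+2\zeta)\leqslant\beta_s\leqslant D(y_0-2\zeta)\qquad\text{for all } s .$$

Since $D$ is nonincreasing, integration over $y_0$ gives

$$\mathrm E\ln\frac{D(y_0-2\zeta)}{D(y_0+2\zeta)}\leqslant40\zeta\Lambda\leqslant\frac{40}{\ln L}.$$

By Markov's inequality, $\max_s\beta_s<2\min_s\beta_s$ with probability $1-o(1)$. Then (5.1) holds, and its right-hand side exceeds $2\exp(\mu^{1/5})$ for large $\mu$.

In either case the appropriate construction is chosen with probability $\frac12$. ∎

## 6. LINEAR DEPENDENCE AND CONSISTENCY

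Let us apply the upper bounds to (1.1), in exact arithmetic.

The diagonal entry $r_{tt}$ is at least the smallest singular value of the leading block of order $t$, in modulus. It is at most the norm of the trailing block that begins with it. Hence, on the event of Corollary 4.1(ii),

$$\sigma_t/F\leqslant|r_{tt}|\leqslant F\sigma_t,\qquad t=1,\dots,\min(n,m).$$

A dependence test with tolerance $\epsil$ is therefore correct for all singular values outside $[\epsilon/F,F\epsilon]$.

If $n\geqslant m$ and only the question of full rank is of interest, we take $\alpha=\frac12$. By Corollary 4.1(i), with probability at least $1-\delta$,

$$\sigma_m\leqslant|r_{mm}|\leqslant m^C\sigma_m .$$

For consistency, let $S$ contain the first $r$ pivots and $J$ the other indices. Assume $\sigma_r>0$, (4.2), and (4.3). The selected subsystem $A_S^Tx=b_S$ has condition number at most $F\sigma_1/\sigma_r$. Let $\hat x$ be the projection of $p$ onto its solution set.

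For any vector $z$, put $e=A^Tz-b$. Write $A_J=A_SY+Q_2R_{22}$, where $Y=R_{11}^{-1}R_{12}$ and $Q_2$ consists of the trailing columns of $Q$. Since $A_S^T(\hat x-z)=-e_S$,

$$A_J^T\hat x-b_J=e_J-Y^Te_S+R_{22}^TQ_2^T(\hat x-z).$$

It follows that

$$\|A^T\hat x-b\|\leqslant(1+F)\|A^Tz-b\|+F\sigma_{r+1}\|\hat x-z\|. \tag{6.1}$$

When $A$ has rank $r$, the last term vanishes. The residual of the discarded equations at $\hat x$ then measures the inconsistency of the whole system within the factor $1+F$, for all $b$ and $p$ at once.

## 7. CONCLUSIONS

After one random scaling, the rank-revealing factor of column pivoting is controlled by the number $k$ of columns left out. The two terms in (4.1) represent the growth during elimination and the spread of the weights. Balancing them gives a polynomial factor for small $k$ and a subexponential factor for every $k$. The same argument gives subexponential growth for partial pivoting on every nonsingular matrix.

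For $k$ near $m/2$, the power laws give a worst-case factor $\exp(m^{1/2+o(1)})$, and no choice of $\alpha$ lowers the exponent $\frac12$. For arbitrary scalings independent of the matrix, we have shown only that the best exponent lies between $\frac15$ and $\frac12$. The lower bounds do not cover scalings that depend on $A$.

The constants have not been optimized. The results are asymptotic, and we do not claim that they give useful tolerances for matrices of moderate size.
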